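# Fault-Tolerant Replica Placement in Tree Networks under the Closest Policy, with and without Bandwidth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the *Closest* policy, the requests of a failed server move on to the next replica towards the root. We ask for the fewest identical servers in a tree of $N$ vertices such that capacity, QoS and bandwidth constraints survive any $f$ server failures. The problem is polynomial for $f\le 2$. For every fixed $f\ge 4$ it is weakly NP-complete, even with bandwidth constraints alone. Without bandwidth constraints, it can be solved for all $f\ge2$ in time $2^{2^{O(\sqrt{\log N\log f})}}$, up to a polynomial factor. Assuming the Exponential Time Hypothesis, this bound is optimal, up to the constant in the top exponent, for every fixed $f\ge 1210$. For these $f$ and under the same hypothesis, the problem without bandwidth constraints is neither NP-hard nor solvable in quasi-polynomial time.

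**Keywords:** Replica placement, tree networks, *Closest* policy, fault tolerance, quality of service, bandwidth constraints.

## 1 Introduction

This paper studies replica placement in tree networks whose servers may fail. Clients sit at the leaves and issue requests at known rates. Each request climbs towards the root and is processed by the first replica it meets, which is the *Closest* policy. Servers have a limited capacity, links have a limited bandwidth, and each client must be served within a given number of hops, its Quality of Service (QoS).

This policy determines what happens after a failure. The requests of a failed server keep climbing, load the links above it, and all arrive at the next working replica. We ask how hard it is to find a smallest placement that still meets all constraints after any $f$ failures.

The case without failures is well understood. With capacities only, it is essentially the tree partitioning problem of Kundu and Misra [8]. Liu, Lin and Wu [9] added QoS. Rehn-Sonigo [12] added bandwidth, observing that a shared link is a different kind of constraint from the QoS of one client and might have made the problem NP-hard. Her conclusion is that it remains polynomial. Hardness appears for heterogeneous servers or other access policies, as shown by Benoit, Rehn and Robert [2] and by Benoit, Larchevêque and Renaud-Goud [1].

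Failures have been studied in other location models. Swamy and Shmoys [13] and Hajiaghayi et al. [4] connect each client to several uncapacitated facilities. Chechik and Peleg [3] approximate a capacitated $k$-center problem in which a reassignment is chosen after the failures. Mills, Chandrasekaran and Mittal [10] place replicas at the leaves of a tree of failure domains so that few are lost together. To our knowledge, the overload caused by the forced reassignment of the *Closest* policy has not been considered.

We show that failures bring out the difference between bandwidth and QoS that was noted in [12]. In the table, $N$ is the size of the tree, ETH is the Exponential Time Hypothesis, and polynomial factors are omitted.

| Failures | Constraints | Result |
|---|---|---|
| $f\in\{1,2\}$ | capacity, QoS, bandwidth | polynomial (Theorem 1) |
| any $f\ge2$ | capacity, QoS | time $2^{2^{O(\sqrt{\log N\log f})}}$ (Theorem 2) |
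| fixed $f\ge4$ | bandwidth alone | NP-complete (Theorem 3) |
| fixed $f\ge1210$ | capacity alone | not in time $2^{2^{\frac15\sqrt{\log N\log f}}}$ under ETH (Theorem 4) |

Under ETH, bandwidth is thus the only one of the three constraints that can cause NP-hardness for fixed $f$. Without it, and for large fixed $f$, the complexity is $2^{2^{\Theta(\sqrt{\log N})}}$. This lies above every quasi-polynomial and below every $2^{N^\varepsilon}$.

Both upper bounds come from one dynamic program that keeps non-dominated vectors, a classical technique going back to Nemhauser and Ullmann [11]. The new part is the bound on the number of these vectors.

Section 2 fixes the notations. Section 3 presents and analyzes the algorithm. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2 Notations

The tree $T$ has $N$ vertices and root $r$. Its leaves are *clients* and its other vertices are *nodes*. We write $t(v)$ for the subtree rooted at $v$, and $t'(v)=t(v)-v$. A client $c$ issues $w(c)$ requests. Its *range* is the set of its first $\mathsf q(c)$ proper ancestors, where $\mathsf q(c)$ is at most the depth of $c$. The link from $v$ to its parent has bandwidth $\mathsf{BW}(v)$, and all servers have capacity $W$. Numbers are integers written in binary, and logarithms have base 2.

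A *placement* is a set $R$ of nodes, called replicas. It is *valid* if every range contains a replica and no capacity or bandwidth is exceeded when each client uses its closest ancestor in $R$. It is *$f$-tolerant* if $R\setminus F$ is valid for every $F\subseteq R$ with $|F|\le f$.

The problem $f$-TOLERANT PLACEMENT asks for a smallest $f$-tolerant placement, if one exists. Its decision version asks whether a given number of replicas suffices. We assume $1\le f<N$. A constraint is absent if, respectively, $W=\infty$, all bandwidths are infinite, or every range reaches $r$.

Fix $R$. For $0\le j\le f$, let $\mathrm{in}_j(v)$ be the largest number of requests that can reach node $v$ when at most $j$ replicas fail. Let $\mathrm{out}_j(v)$ be the largest number that can cross the link above $v$. The *load* of a replica $v$ is $\mathrm{in}_0(v)$. Put $(x\otimes y)_j=\max_{i\le j}(x_i+y_{j-i})$. Then $\mathrm{out}(c)=(w(c),\dots,w(c))$ for a client, and for a node

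$$\mathrm{in}(v)=\bigotimes_{u\text{ child of }v}\mathrm{out}(u),\qquad 
\mathrm{out}(v)=\begin{cases}\mathrm{in}(v)&v\notin R,\\ (0,\mathrm{in}_0(v),\dots,\mathrm{in}_{f-1}(v))&v\in R.\end{cases}\tag{1}$$

**Lemma 1.** *A placement is $f$-tolerant if and only if*

1. *every range contains at least $f+1$ replicas;*
2. *$\mathrm{in}_f(v)\le W$ for every node $v$;*
3. *$\mathrm{out}_f(v)\le\mathsf{BW}(v)$ for every $v\ne r$.*

*Join each replica to the next replica above it. Given condition 1, condition 2 holds if and only if every connected set of at most $f+1$ replicas has total load at most $W$.*

*Proof.* Conditions 1 and 3 restate the QoS and bandwidth requirements. All requests reaching a node go to the same working replica, and a working replica serves exactly those that reach it. So condition 2 is the capacity requirement. A working replica serves its own load and the loads of failed replicas that form a connected set with it. Conversely, every connected set arises in this way when all its members but the highest fail. ∎

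By (1) and Lemma 1, the decision problem is in NP.

## 3 Fault-Tolerant Replica Placement Algorithm (*FRP*)

### 3.1 Terminology

A *partial placement at $v$* is a set $S$ of nodes of $t'(v)$. For a node $z$ of $t(v)$ we write $S_z=S\cap t'(z)$. We say that $S$ *respects QoS* if every range contained in $t'(v)$ holds at least $f+1$ replicas. It is *admissible* if, in addition, condition 2 holds in $t(v)$ and condition 3 holds in $t'(v)$.

The *type* of $S$ is $(|S|,\delta_0,\dots,\delta_f)$. Here $\delta_j$ is the minimum of $\mathsf q(c)-\mathrm{dist}(c,v)$ over the clients $c$ of $t(v)$ with at most $j$ ancestors in $S$, and $\delta_j=\infty$ if there are none. If $S$ respects QoS, all $\delta_j$ are nonnegative. So at most $K=(N+1)^{f+2}$ types occur.

Vectors are compared coordinatewise. The *contribution table* $C(v,\theta)$ is the set of minimal vectors $\mathrm{in}(v)$ over all admissible $S$ of type $\theta$.

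The *top replicas* of $S$ are those with no proper ancestor in $S$. By (1),

$$\mathrm{in}_j(v)=\mathrm{in}_0(v)+\mu_j(S),\qquad\text{where }\ \mu(S)=\bigotimes_{u\text{ top replica}}\mathrm{out}(u).\tag{2}$$

An empty product is the zero vector.

**Lemma 2.** *Let $S$ be a partial placement at $v$, and let $z$ be a node of $t(v)$. Obtain $S'$ by replacing $S_z$ with a partial placement $U$ at $z$ of the same type.*

*(a) If $S$ and $U$ respect QoS, so does $S'$, and $S'$ has the type of $S$.*

*(b) If $S$ and $U$ are admissible and $\mathrm{in}(z)$ does not increase, then $S'$ is admissible and $\mathrm{in}(v)$ does not increase. If $z\in S$, it suffices that coordinates $0,\dots,f-1$ of $\mathrm{in}(z)$ do not increase.*

*Proof.* Let $\delta_0,\dots,\delta_f$ belong to the common type at $z$. Let $e$ be the number of replicas on the path from $z$, included, to $v$. The clients of $t(z)$ contribute $\delta_{j-e}-\mathrm{dist}(z,v)$ to the $j$-th minimum at $v$, and nothing if $j<e$. So the type is unchanged.

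Ranges inside $t'(z)$ are satisfied by hypothesis. The remaining QoS conditions for clients of $t(z)$ are equivalent to the following: for each $j$ with $\delta_j<\mathrm{dist}(z,v)$, the node $z$ and its next $\delta_j$ ancestors hold at least $f+1-j$ replicas. This depends on $S_z$ only through its type, which proves (a). Part (b) follows from (a) and the monotonicity of (1). ∎

### 3.2 Phase 1: Bottom up computation of the tables

At a node $v$ we start from the empty placement, with the zero vector and all $\delta_j=\infty$. We then add the children one at a time.

A client is added directly. To add a node $u$, we combine every current entry with every entry of every table of $u$, with and without a replica on $u$. The new vector is given by (1). The new type and the QoS test depend only on the old types and the decision at $u$, as in the proof of Lemma 2.

After each child we discard the inadmissible combinations and keep the minimal vectors of each type. Each kept vector stores pointers to the entries that produced it.

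### 3.3 Example of Phase 1

Let $f=1$ and $W=6$, with no QoS or bandwidth constraints. Node $v$ has a client with 1 request and two child nodes $u_1,u_2$. Node $u_2$ has a client with 2 requests. The only child of $u_1$ is a node $u_1'$, which has a client with 5 requests.

The placements $\{u_1,u_2\}$ and $\{u_1,u_1'\}$ have the same type. They give $\mathrm{in}(v)=(1,6)$ and $(3,3)$ respectively, and both vectors are kept. In contrast with [9, 12], there is no single best contribution.

### 3.4 Phase 2: Top down replica placement

An admissible $S$ at $r$ is $f$-tolerant if and only if $\delta_f=\infty$. The placement $S\cup\{r\}$ is $f$-tolerant if and only if $\delta_{f-1}=\infty$. Among the nonempty tables of $r$ we choose the option with the fewest replicas and follow the pointers downwards. If no option qualifies, we report that there is no solution.

### 3.5 Optimality

We claim that after each step of Phase 1, every admissible placement on the children added so far is matched by a stored entry of the same type whose vector is no larger. Split such a placement into its part on the earlier children, its part below the last child, and the decision at that child. By induction both parts are matched by stored entries. Their combination has the same type and passes the same QoS test. By monotonicity of (1), it is admissible and its vector is no larger. This proves the claim.

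Hence Phase 1 computes the tables $C(v,\theta)$, and Phase 2 returns an optimal solution.

### 3.6 Complexity

Let $P$ bound the table sizes over all trees with at most $N$ vertices. This also bounds the intermediate tables, which are the tables of trees with some children deleted. The running time is polynomial in $K$, $P$ and the input length, so it remains to bound $P$.

**Lemma 3.** *Let $f=2$. Among the admissible placements of a given type at $v$, there are at most $(NK)^2+1$ minimal pairs $(\mathrm{in}_0(v),\mathrm{in}_1(v))$.*

*Proof.* Note that $\mu_1(S)$ is the largest load of a top replica of $S$, or $0$ if there is none. Put $\kappa_v=W$, and $\kappa_z=\min(W,\mathsf{BW}(z))$ for nodes $z$ of $t'(v)$.

Fix nodes $z,u$ of $t(v)$ and types $\theta',\theta''$. Consider the admissible placements $U$ at $z$ of type $\theta'$ such that $\mathrm{in}_2(z)\le\kappa_z$, the node $u$ is a top replica of $U$, and $U_u$ has type $\theta''$. If any exist, call the least value of $\mu_1(U)$ among them *critical*. There are at most $(NK)^2$ critical values. Distinct minimal pairs have distinct values of $\mu_1$, so it suffices to show that each nonzero one is critical.

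Suppose that a minimal pair has a noncritical value $\mu_1=\ell>0$. Attain it by a placement $S$ with as few top replicas of load $\ell$ as possible, and let $u$ be one of them. Let $\pi$ be the path from the parent of $u$ to $v$. It contains no replica. For $z\in\pi$, let $a_z$ be the value of $\mathrm{in}_0(z)$ under $S$.

For every $z\in\pi$ we have $\mu_1(S_z)=\ell$. As $\ell$ is not critical, there is an admissible $S^z$ at $z$ such that:

- $S^z$ has the type of $S_z$;
- $u$ is a top replica of $S^z$, and $S^z_u$ has the type of $S_u$;
- $\mathrm{in}_2(z)\le\kappa_z$ under $S^z$, and $\mu_1(S^z)<\ell$.

Among the placements $S^z_u$ with $z\in\pi$, let $U$ minimize $\mathrm{in}_1(u)$, and let $\eta$ be this minimum.

*Case 1: $a_z+\eta\le\kappa_z$ for all $z\in\pi$.* Replace $S_u$ by $U$. Then $\mathrm{out}(u)$ becomes $(0,\ell',\eta)$ with $\ell'<\ell$, and $\eta\le\mathsf{BW}(u)$ because $U$ comes from an admissible $S^z$. On $\pi$, neither $\mathrm{in}_0$ nor $\mathrm{in}_1$ increases. The new $\mathrm{in}_2(z)$ is at most the maximum of its old value and $a_z+\eta$. By Lemma 2(a), the result is admissible and has the same type. By minimality it attains the same pair. It has fewer top replicas of load $\ell$, a contradiction.

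*Case 2: $a_z+\eta>\kappa_z$ for some $z\in\pi$.* Take the highest such $z$, and let $x$ be the vector $\mathrm{in}(z)$ under $S^z$. Since $u$ is a top replica of $S^z$,
$$x_0+\eta\le x_2\le\kappa_z<a_z+\eta .$$
Thus $x_0<a_z$, and $x_1=x_0+\mu_1(S^z)<a_z+\ell$. Replace $S_z$ by $S^z$. Coordinates 0 and 1 strictly decrease at $z$, hence also at $v$. At a node $z'\in\pi$ above $z$, the new $\mathrm{in}_2(z')$ is at most the maximum of its old value and
$$x_2+(a_{z'}-a_z)<a_{z'}+\eta\le\kappa_{z'}.$$
The result is admissible and has the same type, which contradicts minimality. ∎

**Theorem 1.** *For $f\in\{1,2\}$, algorithm FRP solves $f$-TOLERANT PLACEMENT with capacity, QoS and bandwidth constraints in polynomial time.*

*Proof.* Let $P'$ bound the number of minimal truncated vectors $(\mathrm{in}_0,\dots,\mathrm{in}_{f-1})$ per node and type. We can take $P'=1$ for $f=1$, and $P'=(NK)^2+1$ for $f=2$.

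By Lemma 2(b), each vector of $C(v,\theta)$ is attained by some $S$ whose top replicas all have minimal truncated vectors. Each of $\mu_1(S),\dots,\mu_f(S)$ is then a sum of at most $f$ coordinates of such vectors. By (2), two vectors with the same $\mu$ are comparable. Hence $P\le(1+fNKP')^{f^2}$. ∎

**Theorem 2.** *For $f\ge2$ and without bandwidth constraints, algorithm FRP runs in time $2^{2^{O(\sqrt{\log N\log f})}}$ times a polynomial in the input length. The constants do not depend on $f$.*

*Proof.* Call an admissible $S$ at $v$ *reduced* if, for every node $z$ of $t(v)$, the vector $\mathrm{in}(z)$ lies in the table of $z$ for the type of $S_z$. By induction and Lemma 2(b), every table vector is attained by a reduced placement.

For real $n$, let $\Lambda(n)$ consist of $0$ and the coordinates $x_0$ of all table vectors $x$ of nodes $v$ with $|t(v)|\le n$. Under a reduced placement, each coordinate of $\mathrm{in}(v)$ is $\mathrm{in}_0(v)$ plus at most $f$ loads, all of them in $\Lambda(N)$. So each table has at most $|\Lambda(N)|^{(f+1)^2}$ vectors.

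Fix an integer $s\ge2$ and a reduced $S$ at $v$ with $|t(v)|\le n$. Call a top replica $u$ *big* if $|t(u)|>n/s$, and *small* otherwise. At most $s-1$ are big. The *code* of $S$ consists of:

- the big top replicas $u$ and the types of the $S_u$;
- the product $\bigotimes\mathrm{out}(u)$ over the small top replicas.

Coordinate 0 of this product is zero, and each other coordinate is a sum of $f$ elements of $\Lambda(n/s)$. So there are at most $(1+NK)^{s-1}|\Lambda(n/s)|^{f^2}$ codes.

We claim that $v$, the type and the code determine $\mathrm{in}_0(v)$. Suppose that reduced placements $S$ and $S'$ share them, and that $S'$ has the smaller $\mathrm{in}_0(v)$. In $S'$, replace $S'_u$ by $S_u$ for each big $u$. By Lemma 2(a), the result $S''$ respects QoS and has the same type. Moreover $\mu(S'')=\mu(S)$, so by (2) its vector at $v$ is strictly smaller than that of $S$.

Capacities in the subtrees of the top replicas are inherited from $S$ or $S'$. Every other node $z$ satisfies $\mathrm{in}_f(z)\le\mathrm{in}_f(v)\le W$. Since there are no bandwidths to check, $S''$ is admissible. This contradicts the minimality of the vector of $S$ and proves the claim.

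Summing over nodes and types gives
$$|\Lambda(n)|\le(1+NK)^s\,|\Lambda(n/s)|^{f^2},$$
and $\Lambda(n)=\{0\}$ for $n<2$. With $h=\lceil\log N/\log s\rceil$ we obtain
$$\log|\Lambda(N)|\le s\,f^{2h}\log(1+NK).$$
Let $\xi=\sqrt{\log N\log f}$ and $s=\lceil2^\xi\rceil$. Then $f\le2^\xi$, $f^{2h}\le2^{4\xi}$, and $\log(1+NK)=O(f\log N)=2^{O(\xi)}$. Hence $\log P$ and $\log K$ are $2^{O(\xi)}$. ∎

## 4 NP-Completeness with Bandwidth Constraints

Both reductions start from PARTITION, which is NP-complete [7]. Given positive integers $p_1,\dots,p_n$ of sum $\sigma=2\tau$, it asks for a set $X\subseteq[n]$ with $p(X):=\sum_{i\in X}p_i=\tau$.

In both reductions we exhibit disjoint *groups* of nodes such that every $f$-tolerant placement meets every group. The number of replicas allowed is the number of groups. So only *tight* placements matter, namely those with one replica in each group and none elsewhere.

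### 4.1 Terminology

In this section $f\ge4$ is fixed, and there are no capacity or QoS constraints. Unspecified bandwidths are infinite.

To *pin* a node $v$, we hang below it a chain of $f$ new nodes ending in a client with $Z$ requests. We set $\mathsf{BW}(v)=Z-1$ unless another value is specified. The number $Z$ is chosen last. It exceeds all specified bandwidths and the total requests of all clients not created by pinning.

Node $v$ and the $f$ new nodes are singleton groups, since otherwise $f$ failures send $Z$ requests over the link of $v$. In a tight placement these requests never cross that link, and a bandwidth of $Z-1$ is never exceeded. We ignore both from now on.

A *ballast of size $L$* is a pinned node with a client issuing $L$ requests. A *gadget* is a tree together with the link above its root, and its vector $\mathrm{out}$ is that of this link. A placement in a gadget is *legal* if it is tight and satisfies condition 3 on all links of the gadget.

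### 4.2 The gadget

The gadget selects a set $X$ of items. The set appears in the normal flow, and its complement appears in the flow after one failure.

**Lemma 4.** *For every nonempty $I\subseteq[n]$ and all positive integers $\alpha,\beta$, there is an integer $E\ge\alpha\sigma$ such that, for each integer $L\ge E$, some gadget $G(I,\alpha,\beta,L)$ has the following properties.*

*(a) For every legal placement there is $X\subseteq I$ with*
$$\mathrm{out}_0\ge\alpha p(X),\qquad \mathrm{out}_1\ge L+\beta p(I\setminus X).$$

*(b) For every $X\subseteq I$ there is a legal placement with*
$$\mathrm{out}_0=\alpha p(X),\qquad\mathrm{out}_1\le L+\beta p(I\setminus X)+\alpha p(I),\qquad\mathrm{out}_f\le L+E.$$

*Proof.* We use induction on $|I|$.

**One item.** Let $p=p(I)$, $g=\beta p+1$ and $E=(\alpha+\beta)\sigma$. Take a chain of pinned nodes $k_1,\dots,k_f$, with $k_1$ on top and $\mathsf{BW}(k_1)=g+4$.

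- Node $k_{f-1}$ has a client with $g$ requests, and a child $o_1$ that has a client with 1 request.
- Node $k_f$ has a client with 2 requests, and a child $o_2$ that has a client with 2 requests.

Above $k_1$ come four nodes, listed from bottom to top.

| Node | Requests of its client | Bandwidth |
|---|---|---|
| $x_1$ | no client | $g+3$ |
| $x_2$ | $\beta p$ | $\beta p+g+1$ |
| $x_3$ | $L$ | $L+\beta p+g$ |
| $x_4$ | $\alpha p$ | $L+(\alpha+\beta)p$ |

Below $x_3$ hangs a second chain of $f$ pinned nodes, the lowest of which has a client with $g$ requests.

The sets $\{o_1,o_2\}$ and $\{x_1,x_2\}$ are groups: if one of them has no replica, the failure of the first chain overloads the link of $k_1$ or of $x_2$, respectively. Likewise $\{x_3,x_4\}$ is a group, because of the second chain and the link of $x_4$.

Consider a tight placement. Put $b=1$ if $o_2$ is a replica, and $b=0$ otherwise. Put $e=\beta p$ if $x_1$ is a replica, and $e=0$ otherwise. Then
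$$\mathrm{out}(k_1)=(0,\dots,0,\,g+b,\,g+4-b),\qquad\mathrm{out}(x_2)=(e,\,\beta p,\dots,\beta p,\,\beta p+g+b).$$
Hence $\mathrm{in}_{f-1}(x_3)=L+\beta p$ and $\mathrm{in}_f(x_3)=L+\beta p+g+b$.

Only two violations are possible. The link of $x_1$ is overloaded exactly when $x_2$ is a replica and $b=0$. The link of $x_3$ is overloaded exactly when $x_4$ is a replica and $b=1$.

At $x_4$ we have $\mathrm{out}_1=L+\alpha p+e$ and $\mathrm{out}_f=L+(\alpha+\beta)p$. Also $\mathrm{out}_0=\alpha p$ if $x_3$ is a replica, and $\mathrm{out}_0=0$ otherwise.

A legal placement contains $x_3$ or $x_1$, which gives (a) with $X=I$ or $X=\emptyset$, respectively. For (b), choose $o_2,x_2,x_3$ if $X=I$, and $o_1,x_1,x_4$ if $X=\emptyset$.

**Several items.** Split $I$ into $I_1,I_2$ as evenly as possible. Put
$$\gamma_1=(\alpha+\beta)\sigma+1,\qquad\gamma_2=(\alpha+\beta+\gamma_1)\sigma+1.$$
Let $E'$ be the sum of the four constants given by induction for $(I_i,\alpha,\gamma_i)$ and $(I_i,\beta,\gamma_i)$, $i=1,2$. Set $L_1=3E'$, $L_2=E'$ and $E=3fE'$. Take
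$$G_i=G(I_i,\alpha,\gamma_i,L_i),\qquad G_i'=G(I_i,\beta,\gamma_i,L_i).$$
We assemble them as follows.

- A pinned node $u$ has a client with $L$ requests and the subtrees $G_1',G_2'$.
- A node $z_2$ has below it $u$, $G_2$ and $f-4$ ballasts of size $L_1$.
- The root $z_1$ has below it $z_2$, $G_1$ and one more ballast of size $L_1$.

The nodes $z_1,z_2$ belong to no group. Their bandwidths are
$$\begin{aligned}\mathsf{BW}(z_2)&=L+(f-3)L_1+2L_2+\gamma_2(p(I_2)+1)-1,\\ \mathsf{BW}(z_1)&=L+(f-1)L_1+\gamma_1(p(I_1)+1)-1.\end{aligned}$$

Each $z_i$ has $f$ *targets*. Those of $z_2$ are $u,G_1',G_2',G_2$ and its $f-4$ ballasts. Those of $z_1$ are $u,G_1',G_1$ and all $f-3$ ballasts. With one failure in each target, the largest flows above $z_2$ and $z_1$ are
$$\begin{aligned}\Phi_2&=L+(f-4)L_1+\mathrm{out}_1(G_1')+\mathrm{out}_1(G_2)+\mathrm{out}_1(G_2'),\\ \Phi_1&=L+(f-3)L_1+\mathrm{out}_1(G_1)+\mathrm{out}_1(G_1')+\mathrm{out}_0(G_2)+\mathrm{out}_0(G_2').\end{aligned}$$

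For (a), let $X_i$ and $Y_i$ be the sets given by induction for $G_i$ and $G_i'$. From $\Phi_i\le\mathsf{BW}(z_i)$ we get
$$\gamma_i\bigl(2p(I_i)-p(X_i)-p(Y_i)\bigr)<\gamma_i(p(I_i)+1).$$
By integrality, $p(Y_i)\ge p(I_i\setminus X_i)$. Let $X=X_1\cup X_2$. Then $\mathrm{out}_0(z_1)\ge\alpha p(X)$, and the failure of $u$ gives
$$\mathrm{out}_1(z_1)\ge L+\beta p(Y_1\cup Y_2)\ge L+\beta p(I\setminus X).$$

For (b), use the placements for $X\cap I_i$ in $G_i$ and for $I_i\setminus X$ in $G_i'$. Then
$$\mathrm{out}_1(G_i)+\mathrm{out}_1(G_i')\le2L_i+(\gamma_i+\alpha+\beta)p(I_i).$$
We also have $\mathrm{out}_1(G_1')\le L_1+(\gamma_1+\beta)p(I_1)$ and $\mathrm{out}_0(G_2)+\mathrm{out}_0(G_2')\le(\alpha+\beta)p(I_2)$. The choice of $\gamma_i$ now gives $\Phi_i\le\mathsf{BW}(z_i)$.

It remains to treat failure sets that miss a target. Each of the four subgadgets sends at most its own constant $E$, plus $L_i$ if it contains a failure. So the flows above $z_2$ and $z_1$ never exceed
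$$L+(f-3)L_1+2L_2+E'\qquad\text{and}\qquad L+(f-1)L_1+2L_2+E'=L+E.$$
Missing a target lowers the first bound by at least $L_2=E'$, and the second by at least $L_1=2L_2+E'$. Both bandwidths are respected, so the placement is legal.

Finally, $\mathrm{out}_0(z_1)=\alpha p(X)$. The failure of $u$ alone sends $L+\beta p(I\setminus X)+\alpha p(X)$ requests. Any other single failure sends at most $E\le L$. This proves (b). ∎

### 4.3 The reduction

**Theorem 3.** *For every fixed $f\ge4$, the decision version of $f$-TOLERANT PLACEMENT is NP-complete, even without capacity and QoS constraints.*

*Proof.* Take $G=G([n],1,\sigma+1,E)$, with $E$ from Lemma 4, and add the following.

- A node $v_1$ has below it $G$ and $f-1$ ballasts of size $E$. Its bandwidth is $B=fE+(\sigma+1)\tau+\sigma$.
- A node $v_2$ has below it $v_1$ and $f$ ballasts of size $B$. Its bandwidth is $fB+\tau$.
- Above $v_2$ come a chain of $f+1$ pinned nodes and then the root.

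Every tight placement satisfies condition 1.

Suppose that a tight placement is $f$-tolerant, and take $X$ from Lemma 4(a). One failure in $G$, together with the ballasts of $v_1$, gives $p([n]\setminus X)\le\tau$. The failure of the ballasts of $v_2$ gives $p(X)\le\tau$. So $p(X)=\tau$.

Conversely, let $p(X)=\tau$ and use Lemma 4(b). The two failure patterns just described respect the bandwidths of $v_1$ and $v_2$, respectively. Any other pattern sends at most $fE$ requests above $v_1$, respectively at most $fB$ above $v_2$.

The recursion has depth $\lceil\log n\rceil$ and makes four calls per step, so the tree has $O(f^2n^2)$ vertices. Each level multiplies the parameters $\alpha,\beta$ by at most $O(\sigma^2)$ and the constants $E$ by at most $O(f)$. All numbers therefore have polynomial length. ∎

The hardness is weak. Every coordinate in a table is at most the total number of requests, so *FRP* is pseudo-polynomial for fixed $f$.

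## 5 Lower Bound without Bandwidth Constraints

ETH states that, for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. We use a standard consequence: under ETH, PARTITION with $n$ numbers of $O(n)$ bits cannot be solved in time $2^{o(n)}$. It follows from the sparsification lemma [5] and the textbook reduction from 3-SAT; see also [6].

### 5.1 Cell systems

We first show that a single capacity $W$ can enforce many different constraints along paths.

A *cell system* is a rooted tree, whose vertices are called cells, with positive integer weights of three kinds.

- A *fixed* weight lies in a given cell.
- A *sliding* weight belongs to an edge, with at most one per edge. It must be put in the upper or the lower end, and is then *up* or *down*.
- A pair of *alternative* weights lies in two given cells. Exactly one of the two is kept.

The constraints come in colors $c=1,\dots,\chi$. Color $c$ has two sets of cells $A_c,B_c$, an integer $\rho_c\ge0$, and an integer bound $L_c(a)\ge0$ for each $a\in A_c$. Each pair $a\in A_c$, $b\in B_c$ at distance exactly $\rho_c$ gives a constraint: the cells of the path from $a$ to $b$ must weigh at most $L_c(a)$ in total. We require two properties.

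- **(S1)** All distances between $A_c$ and $B_c$ are at least $\rho_c$.
- **(S2)** Each pair of alternative weights lies on a constraint path that has no sliding edge and whose bound is less than the sum of the pair.

The system is *satisfiable* if some choice for the sliding and alternative weights meets all constraints.

**Lemma 5.** *Let $\Delta$ be an integer larger than every $\rho_c$, and let $f\ge(4\chi+2)\Delta$ be fixed. Satisfiability of a system with $m$ cells and weights reduces in polynomial time to $f$-TOLERANT PLACEMENT with capacity constraints only, on $O(\chi fm)$ vertices.*

*Proof.* **Step 1: one bound for all constraints.** Let $U$ exceed the sum of all weights and bounds, and put $W'=(f+2)\chi U$. A *leg* is a path of new cells hanging from an original cell. We attach:

- to each $b\in B_c$, a *light* leg of $m_c=(\chi+c)\Delta$ cells, whose end has fixed weight $cU$;
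- to each $a\in A_c$, a *heavy* leg of $f-\rho_c-m_c>f/2$ cells, whose end has fixed weight $W'-cU-L_c(a)$;
- to each original cell, a weightless leg of $f+1$ cells.

We claim that a choice meets all constraints if and only if every connected set of $f+1$ cells weighs at most $W'$.

A constraint path with its two legs has exactly $f+1$ cells. It weighs at most $W'$ exactly when the constraint holds.

Now consider any connected set $Q$ of $f+1$ cells. If $Q$ contains no heavy end, it weighs at most $(f+1)\chi U+U\le W'$. Suppose that it contains a heavy end of color $c$. If it contains several ends, then it contains their entire legs and an original cell, so the lengths of these legs sum to at most $f$. This excludes a second heavy end. It also excludes light legs of total length at least $m_c+\Delta$. Thus $Q$ has at most one light end, and its color is at most $c$.

If there is no light end, or its color is less than $c$, then $Q$ weighs at most $W'-cU+(c-1)U+U=W'$. If its color is $c$, then by (S1) the set $Q$ is a constraint path with its two legs. This proves the claim.

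**Step 2: the network.** Let $M$ exceed both $W'$ and the total weight of the enlarged system. Put $W=(f+1)M+W'$.

- Each cell becomes a node with a client, which issues $M$ plus the fixed weights of the cell.
- Each sliding edge is subdivided by a node whose client issues the sliding weight.
- Each alternative weight becomes a child node of its cell, whose client issues that weight.
- A chain of $f$ nodes is added above the root cell.

We identify the groups by the following observation. If the clients attached to a connected set of nodes issue more than $W$ requests, then this set, without its highest node, must contain at least $f+1$ replicas. Otherwise all of them could fail, violating condition 2 at the highest node.

Using the weightless legs, every edge of the cell tree lies in a connected set of $f+2$ cells with no other sliding edge. These cells issue more than $W$ requests. So the lower end of an ordinary edge is a singleton group, and the lower end of a sliding edge forms a group with the subdividing node.

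For a pair of alternative weights, apply the observation to the path of (S2), its two legs and the two nodes of the pair. Only $f$ cells remain after the highest is removed, so the two nodes form a group. Finally, the client of the root cell has exactly $f+1$ ancestors, and each is a singleton group.

Tight placements correspond to choices. A replica on a subdividing node puts the weight down, and a replica on the node of an alternative weight discards it. The replica in the group of a cell has load $M$ plus the weight of the cell, and these replicas are joined exactly as the cells are.

A set of replicas that includes at most $f$ cell replicas has load less than $(f+1)M\le W$. By Lemma 1, a tight placement is therefore $f$-tolerant if and only if every connected set of $f+1$ cells weighs at most $W'$. ∎

### 5.2 Registers and witnesses

Fix $d\ge2$. For a PARTITION instance with $n\ge2$ items, let $k=\lceil\log_dn\rceil$ and $\nu(X)=\sum_{y\in X}2^y$. For $0\le j<k$ put
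$$D_j=\sigma\,2^{(n+3)(k-j)},\qquad H_j=2^{n+2}D_j.$$

Each item will have two sliding weights, which must not both be down. A path constraint sees only sums, so it cannot single out one item. Instead, a weight that is down has to exhibit a whole subset that justifies its position, and the constraints force the exhibited subsets to agree. These subsets are stored recursively, in blocks $d$ times smaller.

A *register of level $j$* on a set $I\subseteq[n]$ is a descending path of cells $a_1,\dots,a_d,b_1,\dots,b_d$. Here $|I|\le d^j$, and $I=\emptyset$ if $j=0$. Split $I$ into blocks $J_1,\dots,J_d$ of size at most $d^{j-1}$. For each $y\in J_i$, hang a witness $\Gamma(j-1,J_i,y,0)$ below $a_i$ and a witness $\Gamma(j-1,J_i,y,1)$ below $b_i$. The two connecting edges carry sliding weights. These are $D_j2^y$ and $2D_j2^y$, respectively, if $j<k$. Both equal $p_y$ if $j=k$.

A *witness* $\Gamma(j,J,y,\epsilon)$ has a top cell, its *head*, with two children: a *flag* cell, and the cell $a_1$ of its own register of level $j$ on $J\setminus\{y\}$. It carries the following weights.

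- A pair of alternative weights: $H_j$ in the head and $2H_j$ in the flag. The witness is *active* if the first is kept.
- A fixed weight: $D_j2^y$ in $a_1$ if $\epsilon=1$, and $2D_j2^y$ in $b_1$ if $\epsilon=0$.

The system is one register of level $k$ on $[n]$, together with everything below it. It has three kinds of constraints.

- **(C1)** The head and flag of a witness of level $j$ together weigh at most $2H_j$.
- **(C2)** Let $\Gamma$ and $\Gamma'$ be any witnesses hanging below $a_i$ and $b_i$, respectively, of the same register. Let $j$ be their level and $J$ their block. The path from $a_d$ of $\Gamma$ to $b_d$ of $\Gamma'$, and the path from $b_d$ of $\Gamma$ to $a_d$ of $\Gamma'$, each weigh at most $2H_j+2D_j\nu(J)+D_j-1$.
- **(C3)** In the register of level $k$, the paths $a_1,\dots,a_d$ and $b_1,\dots,b_d$ each weigh at most $\tau$.

**Lemma 6.** *These constraints define a cell system with $\chi=4d(d+1)+3$ colors and all $\rho_c\le4d+2$.*

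*Proof.* Use one color for (C1), with the heads as $A_c$, the flags as $B_c$ and $\rho_c=1$. This also gives (S2). Use two colors for (C3).

All paths in (C2) have length $4d+2$. Color such a path by the index $i$, by which of the two paths it is, and by $j$ modulo $2d+2$. This uses $4d(d+1)$ colors. Put its end in $\Gamma$ into $A_c$, and its end in $\Gamma'$ into $B_c$. The bound depends only on the first end.

We must show that every other pair $a\in A_c$, $b\in B_c$ is at distance more than $4d+2$. If the two witnesses have the same level, they hang from different registers of equal level. The path from $a$ to $b$ then enters the second register from above, and still runs through it from $a_i$ to $b_i$. It is therefore longer than a path of (C2).

Otherwise the levels differ by at least $2d+2$. Passing from one register to the next takes two edges and changes the level by one. So the distance is at least $4d+4$. ∎

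**Lemma 7.** *The system is satisfiable if and only if the PARTITION instance has a solution.*

*Proof.* Suppose that the system is satisfied. We show by induction on the level that, for every register and each of its items $y$, at least one of the two sliding weights of $y$ is up. Registers of level 0 have no items.

Suppose that both weights are down, in the heads of $\Gamma=\Gamma(j,J,y,0)$ and $\Gamma'=\Gamma(j,J,y,1)$. By (C1), both witnesses are active. Let $X$ be the set of items $y'\in J$ whose weight $D_j2^{y'}$ lies in the cells $a_1,\dots,a_d$ of $\Gamma$. Define $X'$ likewise for $\Gamma'$. By the choice of fixed weights, $y\notin X$ and $y\in X'$.

The $a$-cells of $\Gamma$ weigh $D_j\nu(X)$. By the induction hypothesis and the fixed weight, its $b$-cells weigh at least $2D_j\nu(J\setminus X)$. Its whole register thus weighs at least $2D_j\nu(J)-D_j\nu(X)$. The same holds for $\Gamma'$ and $X'$. So the first path of (C2) weighs at least
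$$2H_j+2D_j\nu(J)+D_j\bigl(\nu(X)-\nu(X')\bigr),$$
which forces $\nu(X)\le\nu(X')$. The second path forces the reverse inequality. Hence $X=X'$, a contradiction.

In the top register, let $X$ be the set of items whose weight is up on the $a$-side. All other items are up on the $b$-side. By (C3), $p(X)\le\tau$ and $p([n]\setminus X)\le\tau$, so $X$ is a solution.

Conversely, let $p(X)=\tau$. Call $\Gamma(j,J,y,\epsilon)$ *truthful* if $\epsilon=1$ and $y\in X$, or if $\epsilon=0$ and $y\notin X$. Make every truthful witness active, with the sliding weight above it down. Make every other witness inactive, with the sliding weight above it up.

In every register, each item is now up on exactly one side, which is the $a$-side if and only if the item is in $X$. So (C3) holds.

The sliding and fixed weights belonging to a register of level $j+1$ total less than $D_j$. Indeed, they total at most $3D_{j+1}\nu([n])$ if $j+1<k$, and $2\sigma$ if $j+1=k$. Since $D_j\le H_j$, (C1) holds. These weights also contribute at most $D_j-1$ to a path of (C2).

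It remains to bound the other weights on such a path by $2H_j+2D_j\nu(J)$. If both witnesses are truthful, these weights total
$$2H_j+D_j\nu(X\cap J)+\bigl(2D_j\nu(J)-D_j\nu(X\cap J)\bigr)=2H_j+2D_j\nu(J).$$
Otherwise at most one witness is active, and each of the two registers weighs at most $2D_j\nu(J)\le H_j$. The same bound follows. ∎

### 5.3 The reduction

**Theorem 4.** *Assume ETH, and fix $f\ge1210$. Then $f$-TOLERANT PLACEMENT cannot be solved in time $2^{2^{\frac15\sqrt{\log N\log f}}}$ times a polynomial in the input length, even without QoS and bandwidth constraints.*

*Proof.* Put $f_d=(16d^2+16d+14)(4d+3)$, so that $f_2=1210$. Let $d\ge2$ be the largest integer with $f_d\le f$. Then
$$f<f_{d+1}\le3090\,(d/2)^3\le d^{12}.$$
By Lemma 6, Lemma 5 applies with $\Delta=4d+3$. By Lemma 7, the resulting instance is equivalent to the PARTITION instance.

Each register has at most $2n$ witnesses directly below it, and there are $k$ levels of witnesses. Since $f$ is fixed, $N=O((2n)^k)$. Hence
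$$\log N\le(1+o(1))\frac{\log^2n}{\log d},$$
and $\sqrt{\log N\log f}\le4\log n$ for large $n$.

All numbers have length polynomial in $n$, and the reduction takes time $2^{O(\log^2n)}$. An algorithm with the stated running time would solve PARTITION in time $2^{O(n^{4/5})}$, contradicting ETH. ∎

**Corollary.** *Assume ETH. Without bandwidth constraints, the decision version of $f$-TOLERANT PLACEMENT is not NP-hard for any fixed $f$. For fixed $f\ge1210$ it has no quasi-polynomial algorithm either, so it is NP-intermediate.*

*Proof.* By Theorems 1 and 2, a polynomial reduction from 3-SAT on $n$ variables would solve 3-SAT in time $2^{n^{o(1)}}$. A quasi-polynomial algorithm, applied to the instances of Theorem 4, would solve PARTITION with $O(n)$-bit numbers in time $2^{(\log n)^{O(1)}}$. ∎

## 6 Conclusion

We studied placements under the *Closest* policy that survive $f$ server failures. For up to two failures, the problem with capacity, QoS and bandwidth constraints remains polynomial. From four failures on, bandwidth alone makes it NP-complete. Without bandwidth constraints it can be solved in time $2^{2^{O(\sqrt{\log N\log f})}}$, up to a polynomial factor. Under ETH, the top exponent is tight up to a constant factor for every fixed $f\ge1210$.

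Two gaps remain. We do not know whether the problem with bandwidth constraints is polynomial for $f=3$. Without bandwidth constraints we have no lower bound for $3\le f<1210$, and we made no attempt to optimize this constant.
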